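# Forbidden configurations and the hierarchy of Gold-style and query learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

For indexable classes of recursive languages, Lange and Zilles established a hierarchy of four learning types, each having both a Gold-style and a query description: conservative inference, learning in the limit, learning with superset queries for r.e. sets, and behaviourally correct learning. Its three gaps are caused by computability alone. We determine which combinatorial shape a class must have to fall into each gap.

For every set of forbidden finite configurations, we characterise which of the three inclusions remain proper on the indexable classes avoiding that set. The criteria do not mention computability. Exactly five of the eight conceivable hierarchies occur, and for finitely many forbidden configurations an algorithm tells which one applies. For instance, all four types differ on classes of VC dimension one, whereas the upper two coincide on classes of finite Littlestone dimension.

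*Key words:* Inductive inference, query learning, forbidden configurations, Ramsey theory, recursion theory

## 1 Introduction

Learning a language from positive examples, as modelled by Gold [7], may fail for two reasons. The examples may not carry enough information, or no algorithm may be able to extract it. Angluin's [1] telltale condition describes the first obstacle. This paper is concerned with the second.

For indexable classes, Lange and Zilles [12] graded this obstacle by comparing Gold's model with learning via queries [2]. They obtained four types,

$$\mathit{Consv}\subset \mathit{Lim}\subset \mathit{Sup}\subset \mathit{Bc},$$

namely conservative inference, learning in the limit, one-shot learning with superset queries for r.e. sets, and behaviourally correct learning. By a theorem of Baliga, Case, and Jain [4], the last type consists of exactly the indexable classes with telltales. So the four levels measure what it takes to turn sufficient information into an algorithm.

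The classes with which Lange and Zilles separate the upper three levels have a simple shape. They consist of increasing chains of sets, some of which carry one additional word. One may ask how much of this shape is forced.

An older line of research approaches the question from the other side. Finite thickness [1] and finite elasticity [15,20] are combinatorial conditions under which every indexable class is learnable in the limit. So is M-finite thickness together with telltales [16]; see [11] for a survey. These conditions are sufficient ones, and they concern a single level. Jain, Lange, and Zilles [9] studied the whole hierarchy, but varied the algorithmic rather than the combinatorial constraints on the class. Recent combinatorial characterisations, such as [14], address the information needed for learning.

We answer the question for all constraints that forbid finite configurations, that is, finite submatrices of the matrix recording which words belong to which languages, see Anstee [3]. Bounds on the VC dimension, the Littlestone dimension, the thickness, or the elasticity are constraints of this kind. The set of forbidden configurations is arbitrary and need not be recursive.

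Each gap turns out to have its own patterns: *staircases* and *twin matrices* for the first, *frames* for the second, and realisations of tree-shaped *plans* for the third. Every class lying in a gap contains the corresponding patterns in all sizes. Conversely, every constraint admitting these patterns in all sizes admits an indexable class in that gap. To our knowledge, no such classification was available for any of the three gaps.

The converse direction meets two difficulties. A noncomputable supply of finite patterns has to be turned into an indexable class. For this we use Ramsey theory, following the idea of indiscernibles [6]. Moreover, a constraint may forbid the usual device of defeating different learners on disjoint sets of words. The diagonalisations then interfere, and priority arguments are needed for the first and third gaps.

## 2 Preliminaries and basic results

### 2.1 Notations

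For recursion theory we refer to Soare [19]. Words are identified with natural numbers, $\subset$ denotes proper inclusion, and $\triangle$ denotes symmetric difference. We write $(W_e)_{e\in\mathbb N}$ for a Gödel numbering of the r.e. sets, $K$ for the halting problem, and $A'$ for the jump of $A$. Two sets *agree on* $S$ if they have the same intersection with $S$. A sequence of sets *converges* to $B$ if, for each finite $S$, almost all its terms agree with $B$ on $S$. Every sequence of languages has a convergent subsequence.

A class $\mathcal C$ of nonempty languages is *indexable* if $\mathcal C=\{L_i\mid i\in\mathbb N\}$ for a uniformly recursive family $(L_i)_{i\in\mathbb N}$, called an *indexing*. A *telltale* for $L\in\mathcal C$ is a finite $F\subseteq L$ such that no $L'\in\mathcal C$ satisfies $F\subseteq L'\subset L$.

### 2.2 Gold-style and query learning

A Gold-style learner reads an enumeration of the target $L$ and outputs hypotheses. It learns *in the limit* if these converge to one correct index. It is *conservative* if, in addition, it abandons a hypothesis only after seeing a word outside the hypothesised language. It is *behaviourally correct* if almost all its hypotheses describe $L$. A learner with *restricted superset queries* asks finitely many questions "$L\subseteq V$?", with $V$ from its hypothesis space, and then outputs one correct hypothesis.

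We use the following collections of indexable classes. Their names in [12] are given on the right.

| Type | Learner | Hypothesis space | Name in [12] |
|---|---|---|---|
| $\mathit{Consv}$ | conservative | uniformly recursive | $\mathit{ConsvTxt}_{\rm rec}$ |
| $\mathit{Lim}$ | in the limit | uniformly recursive | $\mathit{LimTxt}_{\rm rec}$ |
| $\mathit{Sup}$ | restricted superset queries | $(W_e)$ | $\mathit{rSupQ}_{\rm r.e.}$ |
| $\mathit{Bc}$ | behaviourally correct | $(W_e)$ | $\mathit{BcTxt}_{\rm r.e.}$ |

$\mathit{Lim}[A]$ is defined like $\mathit{Lim}$, with $A$-recursive learners.

**Theorem 1 ([4,12])** *We have $\mathit{Consv}\subset\mathit{Lim}\subset\mathit{Sup}\subset\mathit{Bc}$. An indexable class belongs to*

1. *$\mathit{Consv}$ iff it is learnable with restricted superset queries in some uniformly recursive hypothesis space;*
2. *$\mathit{Sup}$ iff it has a $K$-recursive conservative learner with respect to $(W_e)$;*
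3. *$\mathit{Bc}$ iff each of its members has a telltale.*

It is convenient to restate these types in a common form. A pair $(F,V)$ of a finite set and a language is *safe* for $\mathcal C$ if no $L\in\mathcal C$ satisfies $F\subseteq L\subset V$. It *covers* $L$ if $F\subseteq L=V$. A *safe cover* of $\mathcal C$ is a set of safe pairs, given by indices, which together cover all members of $\mathcal C$.

Fix a recursive enumeration $(F_j,V_j)_{j\in\mathbb N}$ of all pairs over a hypothesis space, each occurring infinitely often. Every $A'$-r.e. set of pairs has the form $\{(F_j,V_j)\mid j\notin X\}$ for an $A$-r.e. set $X$. To see this, put the $\langle a,b\rangle$-th occurrence of a pair into $X$ when $a$ fails as a witness for its $\Sigma_2^A$ definition. We say that $j$ is *refuted* when it enters $X$. Each pair in the set then has infinitely many indices that are never refuted.

**Lemma 2** *Let $\mathcal C$ have the indexing $(L_i)$.*

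1. *$\mathcal C\in\mathit{Consv}$ iff it has an r.e. safe cover over some uniformly recursive family.*
2. *$\mathcal C\in\mathit{Lim}[A]$ iff it has an $A'$-r.e. safe cover over $(L_i)$.*
3. *$\mathcal C\in\mathit{Sup}$ iff it has a $K$-r.e. safe cover over $(W_e)$.*

*Proof. ad 1 and 3.* A conservative learner never conjectures a proper superset of its target. So the pairs formed by the content of an input and the resulting hypothesis are a safe cover. For 3, use the learner of Theorem 1(2).

Conversely, a query learner searches the cover for a pair with $F\subseteq L\subseteq V$ and outputs $V$. It tests $w\in L$ by querying $\mathbb N\setminus\{w\}$. In case 3, it decides $n\in K$ by querying an r.e. set which is $\mathbb N$ if $n\in K$ and empty otherwise.

*ad 2.* Let $M$ learn $\mathcal C$. Say that a sequence $\sigma$ of words of $L_i$ *stabilises* $M$ on $L_i$ if $M(\sigma)$ is defined and no extension within $L_i$ yields another output. This relation is $A'$-r.e., and such a $\sigma$ exists for each $i$ by [5]. The hypothesis $M(\sigma)$ is correct for every member between the content of $\sigma$ and $L_i$. So the pairs $(\mathrm{content}(\sigma),L_i)$ form a safe cover.

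Conversely, on data $D$ output $V_j$ for the least $j$, not yet refuted, with $F_j\subseteq D\subseteq V_j$. Bound the search by the length of the input. This learner converges to the least never refuted $j$ with $F_j\subseteq L\subseteq V_j$, and safety gives $V_j=L$. □

If $\mathcal C\in\mathit{Bc}$, it suffices in Lemma 2 to cover all but finitely many members. The others can be added together with their telltales.

Call a finite set $S$ an *anchor* for $L\in\mathcal C$ if every member agreeing with $L$ on $S$ includes $L$. Conditions of this kind are known, see Sato and Umayahara [17] and, for an effective version, Lange and Zeugmann [10].

**Lemma 3** *In an indexable class, the members having an anchor are covered by a $K$-r.e. set of safe pairs over the indexing.*

*Proof.* Being an anchor for $L_i$ is a $\Pi_1$ property of $(i,S)$. If it holds, $(L_i\cap S,L_i)$ is safe, since every set between $L_i\cap S$ and $L_i$ agrees with $L_i$ on $S$. □

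### 2.3 Forbidden configurations

All matrices have entries 0 and 1. A row is identified with the set of columns in which it has a 1.

**Definition 4** A *property* is a set $\mathcal M$ of finite matrices closed under deleting and permuting rows and columns, and under repeating rows. A class $\mathcal C$ *contains* a matrix if it is the incidence matrix of some members of $\mathcal C$ (rows) and some distinct words (columns). The class *obeys* $\mathcal M$ if all finite matrices it contains belong to $\mathcal M$. For types $I\subseteq J$, we say that $\mathcal M$ *separates* $I$ from $J$ if some class in $J\setminus I$ obeys $\mathcal M$.

Equivalently, a property is specified by forbidding an arbitrary set of finite matrices with pairwise distinct rows.

Our constructions effectively enumerate rows and infinitely many columns. Each entry is computed as soon as both its row and its column have appeared. Identifying the $n$-th enumerated column with the word $n$ then yields an indexing.

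## 3 The classification

**Definition 5** The *$n$-staircase* has rows $r_i$ and columns $w_j$ for $i,j<n$, where $w_j\in r_i$ iff $j\le i$. The *$n$-twin matrix* has $n$ disjoint blocks of $n$ columns each. For each block it has two rows: the block, and the block without its last column.

**Definition 6** An *$n$-frame*, $n\le\omega$, is a matrix with rows $c_k,s_{k,m}$ and columns $z_k,x_{k,m},y_{k,m}$ for $k,m<n$, such that:

- (F1) $c_k$ differs on $z_k$ from every $c_j$ with $j>k$.
- (F2) $x_{k,m}\in c_k\setminus s_{k,m}$ and $y_{k,m}\in s_{k,m}\setminus c_k$.
- (F3) $s_{k,m}$ agrees with $c_k$ on all columns other than the $x_{k,m'},y_{k,m'}$ with $m'\ge m$.

Thus each $c_k$ is approximated by rows which are incomparable with it, and which become subsets of it when suitable $y$-columns are removed.

In a plane forest, of any two distinct nodes one is either an ancestor of the other or to the left of it. Ancestors and descendants are always meant to be proper, and trees grow downwards.

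**Definition 7** A *plan* is a finite plane forest whose nodes are *heads* and *probes*. Each probe $v$ is assigned a head $h(v)$ among its ancestors. For heads we put $h(u)=u$.

A *realisation* of a plan is a matrix with a row $R_v$ for each node $v$, a column $z_u$ for each head $u$, and two columns $x_v,y_v$ for each probe $v$. For all heads $u,u'$ and probes $v$ we require:

- (P1) If $u'$ is a descendant of $u$, then $R_u$ and $R_{u'}$ differ on $z_u$.
- (P2) $x_v\in R_{h(v)}\setminus R_v$ and $y_v\in R_v\setminus R_{h(v)}$.
- (P3) $R_v$ agrees with $R_{h(v)}$ on the columns of all nodes left of $v$ and of all heads that are ancestors of $v$.
- (P4) $R_v$ contains no column of a descendant of $v$.

A probe therefore copies its head for a while and then looks like a finite language throughout its subtree.

**Theorem 8** *Let $\mathcal M$ be any property.*

1. *$\mathcal M$ separates $\mathit{Consv}$ from $\mathit{Lim}$ iff it contains all staircases or all twin matrices.*
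2. *$\mathcal M$ separates $\mathit{Lim}$ from $\mathit{Sup}$ iff it separates $\mathit{Lim}$ from $\mathit{Bc}$ iff it contains an $n$-frame for every finite $n$.*
3. *$\mathcal M$ separates $\mathit{Sup}$ from $\mathit{Bc}$ iff it contains a realisation of every plan.*

The next three sections prove the three parts. Each shows first that the patterns are necessary and then that they suffice.

## 4 Conservative inference versus learning in the limit

**Theorem 9** *Every $\mathcal C\in\mathit{Lim}\setminus\mathit{Consv}$ contains all staircases or all twin matrices.*

*Proof.* First we show that for each $n$ there are $E_n,G_n\in\mathcal C$ with

$$E_n\text{ finite},\qquad |E_n|\ge n,\qquad G_n\cap[0,n]\subseteq E_n\subset G_n. \tag{1}$$

Suppose this fails for $n$. Take a $K$-r.e. safe cover over an indexing, and let $r_j\le\infty$ be the time at which $j$ is refuted. List all pairs $(F,\,V_j\cap[0,r_j))$ with $F$ finite, $|F|\ge n$, and

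$$F_j\cup(V_j\cap[0,n])\subseteq F\subseteq V_j.$$

Also list $(D,D)$ for each finite $D$. The second components are uniformly recursive, and the list covers $\mathcal C$. A pair with $r_j=\infty$ is safe because $F\supseteq F_j$. If $r_j<\infty$, a member violating safety would satisfy (1) together with $V_j$. So $\mathcal C\in\mathit{Consv}$, a contradiction.

Now pass to a subsequence along which $E_n$ converges to a set $U$. By (1), $G_n$ converges to $U$ as well.

*Case 1: $U$ is infinite.* Alternately choose a word $w_t\in U$ outside all previously chosen sets, and a set $E_n$ containing $w_0,\dots,w_t$. This yields all staircases.

*Case 2: $U$ is finite.* Fix $d\ge2$. Successively choose pairs $E^t\subset G^t$ from the subsequence and blocks $B_t$ disjoint from $U$. Here $B_t$ consists of $d-1$ words of $E^t$ followed by a word of $G^t\setminus E^t$, and $G^t$ is disjoint from all earlier blocks. This is possible by (1) and convergence. The blocks are disjoint.

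By Ramsey's theorem we may assume that, for $t<t'$, membership of the $i$-th word of $B_{t'}$ in $G^t$ depends only on $i$. If it holds for some $i$, then $G^t$ contains the $i$-th word of $B_{t'}$ iff $t\le t'$. Reversing the order gives all staircases. Otherwise we obtain the $d$-twin matrix. Since $d$ was arbitrary, the theorem follows. □

**Theorem 10** *If $\mathcal M$ contains all staircases or all twin matrices, it separates $\mathit{Consv}$ from $\mathit{Lim}$.*

*Proof.* We distribute the words over linearly ordered blocks. Each block $B$ contributes a language $L_B$. In the *chain version*, $L_B$ is the union of $B$ and all blocks below it. In the *twin version*, $L_B=B$. A block may contribute one more language $L_B\setminus\{w\}$, where $w\in B$ is not the first word of $B$.

The finite matrices of the resulting class arise from staircases, or from twin matrices, by the operations of Definition 4. So the appropriate version obeys $\mathcal M$. The first word of $B$ forms an anchor for the smallest language of $B$. If there are two languages, $\{w\}$ is an anchor for the larger one. Hence the class is in $\mathit{Lim}$ by Lemmas 2 and 3.

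Let $P_e$ be the $e$-th partial recursive sequence of pairs $(F_j,V_j)$, with each $V_j$ given by a possibly partial decision procedure. An r.e. safe cover over a uniformly recursive family would be some $P_e$ for which all computations terminate.

Each block belongs to a *worker* of some level $e$, which creates it with one new word. A worker has assistants of level $e+1$. It has one *lower* assistant, whose block is inserted immediately below its own. It also has successive *upper* assistants, whose blocks are inserted immediately above its own. Calling an assistant that does not exist yet merely creates it.

A single worker of level 0 is called at every stage. A worker of level $e$ with block $B$ proceeds in rounds $m=0,1,\dots$ as follows.

- On the first call of the round, call the lower assistant and then add a new word $w$ to $B$. Let $D$ be the current content of $L_B$.
- On each further call, spend one step on computing the first $m$ pairs of $P_e$ and their decision procedures on $D$. If the computation is still unfinished, call the current upper assistant.
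- When it finishes, dismiss that assistant for good. If some $j<m$ satisfies $F_j\subseteq D\setminus\{w\}$ and $D\subseteq V_j$, *attack*: add the language $L_B\setminus\{w\}$ and pass all future calls to a new upper assistant. Otherwise begin round $m+1$ at the next call.

Call a worker *true* if it is called infinitely often. A true worker has exactly one true assistant. This is the lower one if it completes infinitely many rounds, and the last upper one otherwise. So every level has a true worker.

After a true worker $X$ has been created, words enter blocks below its own only through calls of $X$. Indeed, consider a true worker $Y$ of smaller level. If its true assistant is an upper one, $Y$ adds no further words and passes on every call. If it is the lower one, all words added by $Y$, or through its upper assistants, lie above the block of $X$.

Now suppose all computations for $P_e$ terminate, and consider the true worker of level $e$. If it attacks, $L_B$ stays equal to $D$. Then $F_j\subseteq D\setminus\{w\}\subset V_j$, so $P_e$ has an unsafe pair. If it never attacks, no pair of $P_e$ covers $L_B$, since such a pair would cause an attack in every sufficiently late round. By Lemma 2 the class is not in $\mathit{Consv}$. □

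## 5 Learning in the limit versus superset queries

**Theorem 11** *Every $\mathcal C\in\mathit{Bc}\setminus\mathit{Lim}$ contains an $n$-frame for every finite $n$.*

*Proof.* By Lemmas 2 and 3, infinitely many members have no anchor. Choose a sequence of them converging to a set $B$, all different from $B$. Thinning it out gives members $c_0,c_1,\dots$ and distinct words $z_k\in c_k\triangle B$ such that each $c_j$ with $j>k$ agrees with $B$ on $z_k$. Thus (F1) holds.

For each $k$ and each finite $S$, some member $s$ agrees with $c_k$ on $S$ and is incomparable with $c_k$. To see this, enlarge $S$ by a telltale for $c_k$. As $S$ is no anchor, some $s$ agreeing with $c_k$ on $S$ does not include $c_k$. The telltale rules out $s\subseteq c_k$.

Fix $n$. In rounds $t=0,1,\dots$ choose, for each $k<n$, a member $s_{k,t}$ and words $x_{k,t},y_{k,t}$ satisfying (F2). Require that $s_{k,t}$ agrees with $c_k$ on $z_0,\dots,z_{n-1}$ and on all words of earlier rounds. Words of different rounds are then distinct, and differ from $z_0,\dots,z_{n-1}$.

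By Ramsey's theorem, pass to infinitely many rounds and renumber them so that the following holds. For $t<t'$, the memberships of the words of round $t'$ in the $c_k$ and in the rows of round $t$ do not depend on $t,t'$.

*Case 1: each $s_{k,t}$ agrees with $c_k$ on all words of later rounds.* For position $(k,m)$, use the row and words chosen for $k$ in round $kn+m$. This is an $n$-frame.

*Case 2: for some $k$ and all $t<t'$, the row $s_{k,t}$ differs from $c=c_k$ on $w_{t'}$.* Here $w_{t'}$ is the word in a fixed position of round $t'$. Put $r_t=s_{k,2t}$ and

$$(p_t,q_t)=\begin{cases}(w_{2t+1},\,y_{k,2t})&\text{if the words }w_{t'}\text{ belong to }c,\\(x_{k,2t},\,w_{2t+1})&\text{otherwise.}\end{cases}$$

Then $p_t\in c$ and $q_t\notin c$. In each of the sequences $(p_{t'})$ and $(q_{t'})$, the row $r_t$ differs from $c$ either exactly at $t'=t$ or exactly at all $t'\ge t$. At least one of the sequences is of the second kind. Call it $(g_t)$.

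With $N=n+1$, define a new system for $i,m<n$ by

$$\hat s_{i,m}=r_{iN+m},\quad \hat x_{i,m}=p_{iN+m},\quad \hat y_{i,m}=q_{iN+m},\quad \hat c_i=r_{iN+n},\quad \hat z_i=g_{iN+n}.$$

The row $\hat c_j$ differs from $c$ on $\hat z_i$ iff $j\le i$, which gives (F1). Among the selected columns, $\hat s_{i,m}$ and $\hat c_i$ differ on the two with index $iN+m$, where $\hat c_i$ agrees with $c$. They can differ only at indices in $[iN+m,\,iN+n)$. This gives (F2) and (F3). □

The coding in the next proof adapts the class $\mathcal C_{\rm lim}$ of [12] to an arbitrary frame.

**Theorem 12** *Suppose $\mathcal M$ contains an $n$-frame for every finite $n$. Then some $\mathcal C\in\mathit{Sup}$ obeys $\mathcal M$ and belongs to $\mathit{Lim}[A]$ only if $K'\le_T A'$. In particular, $\mathcal C\notin\mathit{Lim}$.*

*Proof.* Restricting $k$ and $m$ to two sets of equal size turns a frame into a smaller frame. Call a frame *homogeneous* if all its 2-frames obtained in this way are equal. By the product Ramsey theorem, $\mathcal M$ contains arbitrarily large homogeneous frames. Each is determined by its 2-frame, and one 2-frame occurs for infinitely many sizes. This determines a recursive $\omega$-frame all of whose finite submatrices belong to $\mathcal M$.

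Let $n_k=|W_k|+1\le\infty$. Enumerate all columns $z_k$ and $x_{k,m}$, and the columns $y_{k,m}$ with $m<n_k$. Enumerate all rows $c_k$, and the rows $s_{k,m}$ with $m\le n_k$. The resulting class $\mathcal C$ is indexable and obeys $\mathcal M$. Each row with first index $k$ contains $x_{k,0}$ or $y_{k,0}$, so no member is empty.

Put $Z_k=\{z_0,\dots,z_k\}$. By (F1) and (F3), the rows agreeing with $c_k$ on $Z_k$ are those with first index $k$. Among them, the subsets of $c_k$ are $c_k$ itself and, if $n_k$ is finite, the proper subset $s_{k,n_k}$. Both include the uniformly r.e. set

$$U_k=c_k\setminus\{x_{k,m}\mid m\ge n_k\}.$$

So $(c_k\cap Z_k,U_k)$ is safe, and it covers $c_k$ if $n_k=\infty$.

All other members have anchors. Indeed, only finitely many rows agree with $s_{k,m}$ on $Z_k\cup\{x_{k,m}\}$. If $n_k$ is finite, only finitely many agree with $c_k$ on $Z_k$. In both cases finitely many further words single out the member. Hence $\mathcal C\in\mathit{Sup}$ by Lemmas 2 and 3.

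Finally, suppose $\mathcal C\in\mathit{Lim}[A]$. Given $k$, use $A'$ and Lemma 2 to find a safe pair $(F,c_k)$ with $F\subseteq c_k$. Let $b$ be the largest $m$ with $x_{k,m}\in F$, or 0 if there is none. If $n_k$ is finite, safety gives $F\not\subseteq U_k$, so $n_k\le b$. Thus $W_k$ is finite iff $n_k\le b$, which $K$ decides. Since finiteness of $W_k$ is $\Sigma_2$-complete, $K'\le_T A'$. □

## 6 Superset queries versus behaviourally correct learning

We first isolate what can prevent a language from being learned with superset queries. A family $\mathcal G$ of finite sets is *unbounded* if, for every $n$, one of its members is disjoint from $[0,n]$. Call an infinite $L\in\mathcal C$ *elusive* if the following holds:

> For every finite $S$ and every unbounded r.e. family $\mathcal G$, some member of $\mathcal C$ agrees with $L$ on $S$ and is disjoint from some $G\in\mathcal G$.

**Lemma 13** *Every $\mathcal C\in\mathit{Bc}\setminus\mathit{Sup}$ has infinitely many elusive members.*

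*Proof.* Fix an indexing $(L_i)$. Let $S$ be finite and $\mathcal G$ an r.e. family of finite sets. Call $(i,S,\mathcal G)$ a *barrier* if every member agreeing with $L_i$ on $S$ meets every $G\in\mathcal G$. This is a $\Pi_1$ condition on the indices.

The statement that $F=L_i\cap S$ is a telltale for $L_i$ is $\Pi_2$. Write it as $\forall a\,\exists b\,Q(i,F,a,b)$ with $Q$ recursive. Define the r.e. set

$$V=\{w\in L_i\mid \text{some }G\in\mathcal G\text{ is disjoint from }[0,w],\ \text{and }\forall a\le w\,\exists b\,Q(i,F,a,b)\}.$$

For a barrier, the pair $(F,V)$ is safe:

- If $V$ is infinite, then $V=L_i$ and $F$ is a telltale.
- If $V$ is finite and nonempty, it is disjoint from some $G\in\mathcal G$. A member between $F$ and $V$ would agree with $L_i$ on $S$ and miss $G$, which is impossible.
- If $V$ is empty, there is nothing to show.

These pairs, together with all $(D,D)$ for finite $D$, form a $K$-r.e. set of safe pairs.

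Suppose $L_i$ is infinite and not elusive. Then it has a barrier with unbounded $\mathcal G$. This remains a barrier when $S$ is enlarged by a telltale, and then $V=L_i$. So all members that are not elusive are covered. If only finitely many were left, $\mathcal C$ would be in $\mathit{Sup}$. □

**Theorem 14** *Every $\mathcal C\in\mathit{Bc}\setminus\mathit{Sup}$ contains a realisation of every plan.*

*Proof.* Choose a sequence of elusive members converging to a set $B$, all different from $B$.

For the induction, allow a plan $\Gamma$ to have finitely many *outer heads*. Each comes with a fixed elusive row $C$ and a fixed column $z\in C\triangle B$. Outer heads count as ancestors of all nodes of $\Gamma$, and probes may be assigned to them. No condition relates two outer heads.

Let $S$ be a finite set containing the outer columns. A *realisation over $S$* chooses members of $\mathcal C$ and distinct words outside $S$ for the nodes of $\Gamma$. It satisfies (P1)–(P4), and each probe's row agrees with its head's row on $S$. We show by induction on the number of nodes that one exists for every such $S$. The empty plan is trivial.

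*Case 1: $\Gamma$ has several trees.* Realise the first tree over $S$. Then realise the rest over $S$ enlarged by the columns just chosen.

*Case 2: $\Gamma$ is a tree whose root $u$ is a head.* Choose an elusive $R_u\ne B$ agreeing with $B$ on $S$, and a word $z_u\in R_u\triangle B$. Then $z_u\notin S$, and (P1) holds between the outer heads and $u$. Realise the remaining nodes over $S\cup\{z_u\}$, treating $u$ as another outer head.

*Case 3: $\Gamma$ is a tree whose root $v$ is a probe.* Its head is outer and has an elusive row $C$. We may enlarge $S$ to include a telltale for $C$. Let $\mathcal G$ consist of all sets

$$\{x\}\cup\{\text{columns of }\rho\},$$

where $\rho$ realises the descendants of $v$ over $S$, and $x\in C$ is not a column of $\rho$. The outer columns are not counted as columns of $\rho$.

The family $\mathcal G$ is r.e., because the conditions on $\rho$ are decidable from its words and the indices of its rows. (* The inner heads of $\rho$ are not required to be elusive. *) It is unbounded, because $C$ is infinite and the induction hypothesis applies to each $S\cup[0,n]$.

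Since $C$ is elusive, some member $R_v$ agrees with $C$ on $S$ and is disjoint from one of these sets. Use the corresponding $\rho$ and put $x_v=x$. Now $R_v\ne C$ includes a telltale for $C$, so there is a word $y_v\in R_v\setminus C$. Both new words lie outside $S$, and neither is a column of $\rho$. This realises $\Gamma$ over $S$. □

For the converse we need realisations that can be computed. A *subplan* is a set of nodes closed under $h$, with the induced structure. Realisations restrict to subplans.

A *rule* prescribes the entries of the row of $v$ in the columns of $v'$ as a function of the isomorphism type of the subplan $\{h(v),v,h(v'),v'\}$, with $v$ and $v'$ marked. There are finitely many rules, and each assigns a matrix to every plan.

We use Leeb's Ramsey theorem for trees, see Scow [18, Corollary 3.17]. A *copy* of one finite plane tree in another is the image of an embedding that preserves ancestry, left-to-right order, and meets (lowest common ancestors). The theorem says: *for finite plane trees $T_0,T$ and a number $r$, there is a finite plane tree $\Delta$ such that every $r$-colouring of the copies of $T_0$ in $\Delta$ is constant on those lying within some copy of $T$.*

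**Lemma 15** *If $\mathcal M$ contains a realisation of every plan, then one rule assigns to every plan a realisation belonging to $\mathcal M$.*

*Proof.* Finitely many plans are subplans of their concatenation, and there are finitely many rules. So it suffices to find a rule for one given plan $\Gamma$.

Form a tree $T$ from $\Gamma$ by adding a new root and giving each old node a new single child, which takes over its children. The meet of two incomparable old nodes is then a new node.

For a plane tree $\Delta$, define a plan $\Delta^*$ by replacing each node $v$ with a path. The path consists of a probe $[u,v]$ for each ancestor $u$ of $v$, and a head $[v,v]$. Put $h([u,v])=[u,u]$.

Take a realisation of $\Delta^*$ in $\mathcal M$. Colour each quadruple $(u,v,u',v')$ by the entries of the row of $[u,v]$ in the columns of $[u',v']$, whenever these nodes exist. Apply Leeb's theorem once for each of the finitely many trees generated by a quadruple. For suitable $\Delta$, we obtain a copy of $T$ on which the colour depends only on the isomorphism type of the quadruple together with its meets.

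Identify $T$ with this copy. The map $v\mapsto[h(v),v]$ embeds $\Gamma$ as a subplan of $\Delta^*$, so it yields a realisation of $\Gamma$ in $\mathcal M$.

The only additional meet of a quadruple $(h(v),v,h(v'),v')$ is that of $v$ and $v'$, if these are incomparable. This is a new node. It lies below those of the four nodes that are common ancestors of $v$ and $v'$, and above the others. Hence the type with meets is determined by the marked subplan, and the realisation follows a rule. □

**Theorem 16** *If $\mathcal M$ contains a realisation of every plan, it separates $\mathit{Sup}$ from $\mathit{Bc}$.*

*Proof.* Fix a rule as in Lemma 15. We grow an infinite plan and enumerate some of its rows and columns, computing all entries by the rule. The resulting class $\mathcal C$ is then indexable and obeys $\mathcal M$.

Let $(F_j,V_j)$ enumerate all pairs over $(W_e)$ as in Section 2.2, and put $P_e=\{(F_j,V_j)\mid j\notin W_e\}$. Arrange *tasks* $H_e$ and $A_{e,j}$ in a recursive sequence in which $H_e$ precedes all $A_{e,j}$.

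Nodes are *open* or *closed*. The open nodes form a path from the root, and the $q$-th of them serves the $q$-th task. Every new node, except the root, becomes the last child of the lowest open node. The column of a head is enumerated when the head is created. The columns of a probe are enumerated when it is closed. A *filler* for an open head $u$ is a new probe assigned to $u$ and closed at once.

By (P3), a new probe agrees with its head on all columns present at its creation. By (P4), its row gains no further column while it stays open.

Stage $s$ consists of three steps.

1. Suppose an *armed* open probe (see step 2) serves a task $A_{e,j}$ with $j$ enumerated into $W_e$ by time $s$. Close the highest such probe and all open nodes below it, from the bottom upwards. Just before closing a head $u$, add two fillers for $u$. From the creation of the second filler onwards, the language that has followed $R_u$ follows the row of this filler instead.
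   (* The two rows agree on all columns present at that moment. *)
2. For each $e$ with no armed open probe serving a task $A_{e,j}$, look for open probes $v$ serving some $A_{e,j}$ such that $j\notin W_e$ and $F_j\subseteq R_v\subset V_j$. Here $W_e$ and $V_j$ are taken at time $s$, and $R_v$ is restricted to the present columns. If there is such a probe, *arm* the highest one, that is, enumerate its row.
3. Add a filler for each open head. Then add an open node for the next task. For $H_e$ this is a head, whose row is enumerated. For $A_{e,j}$ it is a probe assigned to the open head serving $H_e$.

Each task triggers step 1 at most once. So each task is eventually served by a *permanent* open node. The members of $\mathcal C$ are the rows of the permanent heads, of the permanent armed probes, and of certain closed probes.

Permanent heads have infinite rows, because of their fillers. Permanent armed probes have finite rows, and each head has at most one such probe. For every probe $v$ whose row is in $\mathcal C$, there is a filler $v^\circ$ to its left with the same head. Thus $x_{v^\circ}\in R_v$, and no member is empty.

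It remains to verify two statements.

(A) $\mathcal C\notin\mathit{Sup}$.

(B) $\mathcal C\in\mathit{Bc}$.

*ad (A).* Suppose $P_e$ is a safe cover, with each of its pairs occurring under infinitely many $j\notin W_e$. Let $u$ be the permanent head for $H_e$, and let $(F,V)\in P_e$ cover $R_u$.

Choose an index $j\notin W_e$ of this pair so large that the permanent probe $v$ for $A_{e,j}$ is created after all words of $F$ have appeared. Then $F\subseteq R_v\subset R_u=V$, and $R_v$ is finite. So $v$ eventually passes the test of step 2 at every stage.

It follows that some probe for $e$ stays armed and open forever. Otherwise step 2 would be executed for $e$ at arbitrarily late stages, and it would arm $v$ or an ancestor of $v$, all of which are permanent.

Let this probe $v'$ serve $A_{e,j'}$. By step 1, $j'\notin W_e$. By step 2, $F_{j'}\subseteq R_{v'}\subset V_{j'}$. So $P_e$ has an unsafe pair, a contradiction. Lemma 2 gives (A).

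*ad (B).* A member $L$ has a telltale if, for some finite $S$, only finitely many members are subsets of $L$ and agree with it on $S$. Finite members are their own telltales. Two kinds of members remain.

First let $L=R_u$ for a permanent head $u$. Let $S$ consist of the columns of $u$ and of the heads above it. Almost all nodes $v'$ are descendants of $u$, and for these $h(v')$ is comparable with $u$. If $h(v')\ne u$, then (P1) and (P3) show that $R_{v'}$ and $R_u$ differ on $S$. If $h(v')=u$ and $v'$ is closed, then $y_{v'}\in R_{v'}\setminus R_u$. This leaves at most one armed probe. So $L$ has a telltale.

Second let $L=R_v$ for a closed probe $v$ with head $u$. Let $S$ consist of $x_v$, $x_{v^\circ}$, and the columns of all heads above $v$. By (P3), every node created after $v$ was closed agrees with its own head on $S$. So it suffices to show that no head $u'$ agrees with $R_v$ on $S$.

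- If $u'=u$, the rows differ on $x_v$.
- If $u'$ is an ancestor or a descendant of $u$, then $R_{u'}$ and $R_u$ differ on the column of the higher one. This column is in $S$, and $R_v$ agrees with $R_u$ on it.
- If $u'$ is incomparable with $u$, the subplans $\{u,v,u'\}$ and $\{u,v^\circ,u'\}$ are isomorphic. By the rule, $R_{u'}$ has equal entries at $x_v$ and $x_{v^\circ}$. But $R_v$ contains $x_{v^\circ}$ and omits $x_v$.

Thus every member has a telltale, and Theorem 1(3) gives (B). □

This completes the proof of Theorem 8.

## 7 The possible hierarchies

The Littlestone dimension of a class is its optimal mistake bound in online prediction [13].

**Theorem 17** *On the indexable classes obeying a property, the four types form one of the following five hierarchies. Each occurs, as shown by the example beside it.*

| Hierarchy | Example |
|---|---|
| $\mathit{Consv}=\mathit{Lim}=\mathit{Sup}=\mathit{Bc}$ | Littlestone dimension at most 1 |
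| $\mathit{Consv}\subset\mathit{Lim}=\mathit{Sup}=\mathit{Bc}$ | chains under inclusion |
| $\mathit{Consv}=\mathit{Lim}\subset\mathit{Sup}=\mathit{Bc}$ | any two languages differ in at most 6 words |
| $\mathit{Consv}\subset\mathit{Lim}\subset\mathit{Sup}=\mathit{Bc}$ | Littlestone dimension at most $d$, for any $d\ge2$ |
| $\mathit{Consv}\subset\mathit{Lim}\subset\mathit{Sup}\subset\mathit{Bc}$ | VC dimension at most $d$, for any $d\ge1$ |

*Proof.* Suppose the third inclusion is proper. Then so is the second, by Theorem 8(2). For the first, consider the plan with one head and below it a path of probes $v_0,\dots,v_n$, where each $v_i$ also has a probe leaf $l_i$ as its first child. In any realisation, $x_{l_j}\in R_{v_i}$ iff $j<i$. So all staircases occur. This leaves the five listed hierarchies.

We turn to the examples. Staircases have unbounded Littlestone dimension. The 2-twin matrix and every 2-frame have dimension at least 2. This settles the first line. Chains contain all staircases but no frame, which settles the second.

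For the next two lines, let $s_{k,m}$ arise from $c_k$ by exchanging $x_{k,m}$ for $y_{k,m}$.

- If $c_k$ consists of $z_k$ and all $x$-columns, we obtain frames whose rows differ in at most six columns. Large staircases and twin matrices violate this bound.
- If $c_k$ consists of $z_k$ and its own columns $x_{k,m}$, the Littlestone dimension is at most 2. Predict 0 until a mistake reveals $k$, and then follow $c_k$ until a second mistake reveals the row. The same bound holds for twin matrices. Large staircases are excluded, so the third inclusion is an equality.

For the last line, realise a plan by

$$R_u=\{z_u\}\cup\{x_v\mid v\text{ a probe with }h(v)=u\}$$

for heads $u$, and

$$R_v=\{z_{h(v)},y_v\}\cup\{x_{v'}\mid v'\text{ a probe left of }v\text{ with }h(v')=h(v)\}$$

for probes $v$. The sets $\{v'\mid v'\text{ left of }v\}$ are nested. So for any two columns, the sets of rows containing them are nested or disjoint. Hence the VC dimension is at most 1. □

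**Theorem 18** *There is an algorithm which, given finitely many forbidden matrices with pairwise distinct rows, determines which hierarchy of Theorem 17 holds on the indexable classes avoiding them.*

*Proof.* By Theorem 8, the proof of Theorem 12, and Lemma 15, each inclusion is proper iff one of finitely many fixed families avoids all forbidden matrices. These families are:

- for the first inclusion, the staircases and the twin matrices;
- for the second, the finite parts of each homogeneous $\omega$-frame;
- for the third, the matrices produced by each rule that satisfies (P1)–(P4).

A homogeneous $\omega$-frame is given by a finite table, since its entries depend only on the kinds of row and column and on the comparisons of their indices. Whether a table or a rule satisfies the required conditions can be checked on 2-frames and on plans with at most four nodes, respectively.

An occurrence of an $r\times c$ matrix involves at most $r+c$ rows and columns. So it occurs in one of these families iff it occurs for size $r+c+1$, or in a plan with at most $2(r+c)$ nodes. This is a finite check. □

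Finally, we return to the oracles considered in [12]. The connection between telltales and highness is known for unrestricted classes, see Hölzl, Jain, and Stephan [8]. Forbidding configurations never lowers this requirement only partially.

**Corollary 19** *On the indexable classes obeying a property $\mathcal M$, either $\mathit{Lim}=\mathit{Bc}$, or $\mathit{Lim}[A]=\mathit{Bc}$ holds for exactly those $A$ with $K'\le_T A'$.*

*Proof.* Lemma 2 gives $\mathit{Lim}[A]\subseteq\mathit{Bc}$. Being a telltale is $\Pi_2$, so it also gives equality whenever $K'\le_T A'$. If $\mathcal M$ separates $\mathit{Lim}$ from $\mathit{Bc}$, Theorems 11 and 12 exclude all other oracles. □

## 8 Conclusions

The levels of the hierarchy of Lange and Zilles are defined by the computational abilities of learners and teachers. We have shown that, under any constraint given by finite forbidden configurations, their separation on indexable classes is decided by finite combinatorics.

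The intermediate query type receives a structural explanation in this way. Learning in the limit fails only if many languages are approximated by incomparable ones. Superset queries fail only if these approximations can also be nested to every depth, with each one resembling a finite language while those inside it unfold.

The classification concerns constraints. An individual class may contain all our patterns and still be easy to learn. We have also not treated conditions that forbid only infinite configurations, such as finite elasticity without a uniform bound, or target classes that are merely uniformly r.e.

## References

[1] Angluin, D. (1980), Inductive inference of formal languages from positive data, *Information and Control* 45, 117–135.

[2] Angluin, D. (1988), Queries and concept learning, *Machine Learning* 2, 319–342.

[3] Anstee, R. P. (2013), A survey of forbidden configuration results, *Electronic Journal of Combinatorics*, Dynamic Survey DS20.

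[4] Baliga, G., Case, J., and Jain, S. (1999), The synthesis of language learners, *Information and Computation* 152, 16–43.

[5] Blum, L., and Blum, M. (1975), Toward a mathematical theory of inductive inference, *Information and Control* 28, 125–155.

[6] Ehrenfeucht, A., and Mostowski, A. (1956), Models of axiomatic theories admitting automorphisms, *Fundamenta Mathematicae* 43, 50–68.

[7] Gold, E. M. (1967), Language identification in the limit, *Information and Control* 10, 447–474.

[8] Hölzl, R., Jain, S., and Stephan, F. (2016), Inductive inference and reverse mathematics, *Annals of Pure and Applied Logic* 167, 1242–1266.

[9] Jain, S., Lange, S., and Zilles, S. (2007), A general comparison of language learning from examples and from queries, *Theoretical Computer Science* 387, 51–66.

[10] Lange, S., and Zeugmann, T. (1994), Characterization of language learning from informant under various monotonicity constraints, *Journal of Experimental and Theoretical Artificial Intelligence* 6, 73–94.

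[11] Lange, S., Zeugmann, T., and Zilles, S. (2008), Learning indexed families of recursive languages from positive data: a survey, *Theoretical Computer Science* 397, 194–232.

[12] Lange, S., and Zilles, S. (2005), Relations between Gold-style learning and query learning, *Information and Computation* 203, 211–237.

[13] Littlestone, N. (1988), Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* 2, 285–318.

[14] Mehrotra, A., Saberi, A., Velegkas, G., and Yi, C. (2026), Non-uniform language identification in the limit, arXiv:2612.23785.

[15] Motoki, T., Shinohara, T., and Wright, K. (1991), The correct definition of finite elasticity: corrigendum to identification of unions, In: *Proc. 4th Annual Workshop on Computational Learning Theory*, p. 375.

[16] Sato, M., and Moriyama, T. (1994), Inductive inference of length-bounded EFS's from positive data, Technical Report, Osaka Prefecture University.

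[17] Sato, M., and Umayahara, K. (1992), Inductive inferability for formal languages from positive data, *IEICE Transactions on Information and Systems* E75-D, 415–419.

[18] Scow, L. (2015), Indiscernibles, EM-types, and Ramsey classes of trees, *Notre Dame Journal of Formal Logic* 56, 429–447. Numbering as in arXiv:1208.2991.

[19] Soare, R. I. (1987), *Recursively Enumerable Sets and Degrees*, Springer-Verlag.

[20] Wright, K. (1989), Identification of unions of languages drawn from an identifiable class, In: *Proc. 2nd Annual Workshop on Computational Learning Theory*, pp. 328–333.
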